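# Iterative Support Detection Attains the $\ell_0$ Limit for Arbitrary Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a support detection method, exchange–ISD, whose guarantee requires no null space, restricted isometry or incoherence property. The matrix $A\in\mathbb R^{m\times n}$ is arbitrary, and so are the support and signs of the $k$-sparse signal $\bar x$. The magnitudes of the nonzeros are assumed to be spread at random over $H$ dyadic scales. From $b=A\bar x+e$, the method returns with high probability a vector that has at most $k$ nonzeros and fits $b$ essentially as well as $\bar x$ does. Consequently, it recovers $\bar x$ from $k+1$ noiseless measurements for every matrix with columns in general position. Under Gaussian noise it attains the prediction error bound of best subset selection for every matrix.

Let $N$ bound the dimensions and the number of bits of accuracy requested. The running time is polynomial if $H\gtrsim kN^{\alpha}$ for a fixed $\alpha>0$, and quasi-polynomial if $H\gtrsim k\log^4N$. A polynomial-time guarantee for $H=k^{1-\alpha}$ would give efficient recovery of non-decaying $s$-sparse signals from $s+1$ Gaussian measurements.

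**Key words.** compressed sensing, iterative support detection, $\ell_0$ minimization, fast decaying signals, smoothed analysis.

## 1 Introduction and Contributions

Let $\bar x\in\mathbb R^n$ be $k$-sparse and $b=A\bar x$. If every $k+1$ columns of $A$ are independent, then almost every such $\bar x$ is the unique solution of

$$\min_x\ \|Ax-b\|_2\quad\text{s.t.}\quad\|x\|_0\le k; \tag{1}$$

see, e.g., [9]. Problem (1) is NP-hard [12]. Its tractable substitutes need more measurements and a well-conditioned matrix, and under complexity assumptions the dependence on conditioning is unavoidable in the worst case [10, 18].

Wang and Yin [15] proposed iterative support detection (ISD), which alternates between estimating the support and reconstructing the signal. They observed that it needs fewer measurements than basis pursuit when the nonzeros decay fast. They also stressed that the detected sets should not be nested, so that false detections can be undone. They left a global recovery guarantee open. We ask how far these two ingredients go: *can fast decay and self-correction close the whole gap to (1), whatever the matrix?*

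Earlier guarantees that exploit decay keep a hypothesis on $A$, such as Gaussian entries [8], restricted isometry [4] or low coherence [7]. The closest result is due to Wipf, Rao and Nagarajan [16, 17]. For a matrix in general position, they show that the sparse Bayesian learning objective has no spurious local minima if the nonzeros decay fast enough. Their rate of decay depends on the matrix and is not quantified. Chandrasekaran, Meka and Stavropoulos [2] treat arbitrary matrices with a random support, and obtain small prediction error from about $k^4$ samples. The lattice method of [5] uses very few measurements, but is designed for random matrices, discrete signals and very small noise.

Decay alone cannot suffice, since rescaling the columns of a hard instance makes its solution decay as fast as we like. We therefore take the magnitudes to be random, in the spirit of smoothed analysis [14], and leave everything else arbitrary. In this model we answer the question affirmatively, with no loss in sparsity or in the number of measurements (Theorem 3.1 and Corollaries 4.1, 4.2). The sorted nonzeros need to lose about $N^\alpha$ bits per entry on average for polynomial time, or $\log^4N$ bits for quasi-polynomial time. The submatrices of $A$ may meanwhile have condition numbers exponential in $N$.

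The proof rests on one observation. At a given accuracy, a true column may have many substitutes that the data cannot distinguish from it. We fix a random order of the columns and represent each true column by its first substitute. At every accuracy, all but a few of these representatives are unambiguous, and they can be recomputed from a very crude description of the signal. Errors therefore do not accumulate over the iterations.

Several tools are borrowed. The use of random exponents to exclude ties follows the isolation lemma [11]. The matrices $K_I$ below have the form of the covariances in [16], and the detection scan resembles online row sampling [3]. We also use maximal volume subsets [6].

Section 2 describes the algorithm, and Section 3 analyzes it. Section 4 treats exact recovery, Gaussian noise and the necessity of decay. Section 5 concludes.

## 2 Algorithmic Framework

Let $a_1,\dots,a_n$ be the columns of $A$, which we assume nonzero. For $M\succ0$ write $\|y\|_M=(y^\top M^{-1}y)^{1/2}$. We often use the fact that

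$$\|y\|_M=\min\Big\{\|c\|_2: y=\sum_i c_iw_i\Big\}\quad\text{if } M=\sum_iw_iw_i^\top. \tag{2}$$

Running times count real arithmetic operations.

**Exchange–ISD.** Input: $A$, $b$, $k\le n$, scales $B\ge\epsilon>0$, an integer $r\ge1$, and $N\ge\max\{m,n,\log_2(B/\epsilon),100\}$.

1. Set $\Theta=N^{100r}$, $\eta=\Theta^{-16}$ and $K^{(0)}=B^2\mathrm{Id}$. Draw a uniformly random order of the columns.
2. For $s=0,\dots,\lfloor\log_2(B/\epsilon)\rfloor$, with $\lambda=2^{-s}B$, do
   - (a) *Support detection.* Set $J\leftarrow\emptyset$ and $D\leftarrow\lambda^2\mathrm{Id}+\eta^2K^{(s)}$. Scan the columns in order. Whenever $\hat a_j=a_j/\|a_j\|_{K^{(s)}}$ satisfies $\|\hat a_j\|_D>\Theta^{12}$, add $j$ to $J$ and $\hat a_j\hat a_j^\top$ to $D$.
   - (b) *Reconstruction.* Call $I$ a *candidate* if $A_I$ has independent columns and $|I\triangle J|\le12r$. For each candidate, compute the least-squares solution $x^I$ supported on $I$ and $\rho_I=\|Ax^I-b\|_2$.
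   - (c) *Update.* Summing over all candidates, set
   $$K^{(s+1)}=\Big(\sum_IK_I^{-1}\Big)^{-1},\qquad K_I=(\lambda^2+\rho_I^2)\mathrm{Id}+\sum_{j\in I}(x^I_j)^2a_ja_j^\top .$$
3. Among the candidates of the last iteration with $|I|\le k$, choose one with the least $\rho_I$ and return $\hat x=x^I$.

The algorithm fails if a required candidate does not exist. It takes $N^{O(r)}$ operations. As in [15], the detected set is rebuilt at every iteration.

**A demo.** Take the columns $a_1=(1,0,0)$, $a_2=(0,1,0)$ and $(1,g,\theta g^2)$ for $g=2^{-H},2^{-H+1},\dots,2^{H}$, with $\theta>0$. Any three of them are independent. Let $b=\bar x_1a_1+\bar x_2a_2$ with $2^{-H}\le\bar x_2/\bar x_1\le2^H$. For small $\theta$, the column making the least angle with $b$ is a false one, however large $H$ is. The error shows only at an accuracy that tends to zero with $\theta$. A greedy first choice must therefore be exchanged later if the output is to be $2$-sparse.

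## 3 Theoretical Analysis

Subsection 3.1 states the guarantee. Subsections 3.2 and 3.3 define an ideal detected set and show that few true indices are ambiguous at any one scale. Subsections 3.4 and 3.5 show that the algorithm tracks the ideal set.

### 3.1 The Signal Model and the Guarantee

**Definition 1.** *A random vector $\bar x$ with a fixed support $S$ is $H$-spread if*
$$\bar x_u=c_u\,t_u\,2^{-h_u},\qquad u\in S,$$
*where the $c_u\ne0$ are fixed and all $t_u,h_u$ are independent. Each $t_u\in[1,2]$ has a density bounded by $2$. Each $h_u$ is an integer that takes no value with probability above $1/H$.*

For example, fix any signs and let the $\log_2|\bar x_u|$ be independent and uniform on $[-H,0]$, with $H$ an integer. The $i$th largest entry then lies near the scale $2^{-iH/k}$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $A$ be any matrix, and let $\bar x$ be $H$-spread with $|S|\le k$ and $\max_u\|\bar x_ua_u\|_2\le B$ almost surely. Let $b=A\bar x+e$, where $e$ is fixed and $\|e\|_2\le\epsilon$. If*
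$$H\ge C_0\,k\,r^2N^{3/r}\log^2N, \tag{3}$$
*then with probability at least $1-1/N$, exchange–ISD returns $\hat x$ with*
$$\|\hat x\|_0\le k,\qquad\|A\hat x-b\|_2\le\|e\|_2+\epsilon/N .$$

The choice $r=\lceil4/\alpha\rceil$ gives time $N^{O(1/\alpha)}$ for $H\ge C_\alpha kN^\alpha$. The choice $r=\lceil\log N\rceil$ gives time $N^{O(\log N)}$ for $H\ge Ck\log^4N$.

### 3.2 Dormant, Settled and Active Indices

Put $v_u=c_u2^{-h_u}a_u$, so that $b=\sum_{u\in S}t_uv_u+e$. Fix an iteration $s$ and define
$$C=C^{(s)}=\lambda^2\mathrm{Id}+\sum_{u\in S}v_uv_u^\top,\qquad\langle y,z\rangle=y^\top C^{-1}z,\qquad q_j=a_j/\|a_j\|_C .$$
Writing $y=CC^{-1}y$ gives, with $g=\lambda C^{-1}y$,
$$y=\sum_u\langle v_u,y\rangle v_u+\lambda g,\qquad\sum_u\langle v_u,y\rangle^2+\|g\|_2^2=\|y\|_C^2. \tag{4}$$
In particular, the Gram matrix $(\langle v_u,v_w\rangle)$ is at most $\mathrm{Id}$. Let $\delta=\eta/\Theta$.

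**Definition 2.** *An index $u\in S$ is* dormant *if $\|v_u\|_C\le\eta$,* visible *if $\|v_u\|_C^2\ge1-\delta^2$, and* emerging *otherwise.*

*Column $j$* touches *a visible $u$ if $|\langle v_u,q_j\rangle|\ge\delta$. The first column that touches $u$ is its* representative *$p_u$; it exists because column $u$ touches $u$.*

*A visible $u$ is* settled *if $\min_\zeta\|v_u-\zeta a_{p_u}\|_C\le\eta$, and* unsettled *otherwise. Emerging and unsettled indices are* active*. The* ideal set *is $I_s^*=\{p_w:w\text{ settled}\}$.*

These notions depend on the exponents and the order, but not on the $t_u$.

For visible $w$, taking $y=v_w$ in (4) yields
$$\sum_{u\ne w}\langle v_u,v_w\rangle^2+\lambda^2\|C^{-1}v_w\|_2^2\le\delta^2. \tag{5}$$
If $G$ is the Gram matrix of the visible $v_w$, then $\mathrm{Id}-G$ is positive semidefinite with trace at most $k\delta^2$. Hence
$$\|\mathrm{Id}-G\|\le k\delta^2. \tag{6}$$

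We also need a standard selection lemma.

**Lemma 3.1.** *Every finite family $(y_u)$ has an independent subfamily $(y_l)_{l\in\mathcal B}$ whose span is within Euclidean distance $\lambda$ of every $y_u$. Moreover, its least-squares coefficient functionals $\varphi_l$ satisfy $\|\varphi_l\|_2\le1/\lambda$ and $|\varphi_l(y_u)|\le1$ for all $u$.*

*Proof.* Choose $\mathcal B$ to maximize $\operatorname{vol}(y_l:l\in\mathcal B)/\lambda^{|\mathcal B|}$, the empty set having value $1$. The three bounds follow by comparison with adding, deleting and exchanging one element, respectively. □

### 3.3 The Number of Active Indices

**Lemma 3.2.** *Under (3), with probability at least $1-1/(2N)$, every iteration has fewer than $4r$ active indices.*

*Proof.* Fix $s$. Set $\Delta=40\log_2\Theta$ and $R=\lceil(r+6)\log_2N\rceil$. For large $C_0$, (3) gives
$$(kR\Delta/H)^r\le N^{-3}. \tag{7}$$
We may assume $r\le k$. For $U\subset S$, let $C_U=C-\sum_{u\in U}v_uv_u^\top$. This matrix does not depend on $h_U=(h_u)_{u\in U}$.

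*Emerging indices.* Suppose there are at least $2r$ of them. Apply Lemma 3.1 to $(v_u)_{u\in S}$. Some set $U$ of $r$ emerging indices is disjoint from $\mathcal B$ or contained in it.

In the first case, Lemma 3.1 and (2) give $\eta<\|v_u\|_{C_U}\le\sqrt{k+1}$ for all $u\in U$.

In the second case, let $d_u$ be the $\|\cdot\|_{C_U}$-distance from $v_u$ to the span of the other $v_l$, $l\in U$. The functional $\varphi_u$ vanishes on that span, equals $1$ at $v_u$, and satisfies $\varphi_u^\top C_U\varphi_u\le k+1$. So $d_u\ge(k+1)^{-1/2}$. Taking $y=v_u$ in (4) gives $(1-\|v_u\|_C^2)\,d_u\le1$, so $d_u\le\delta^{-2}$.

For a fixed $U$, both $\|v_u\|_{C_U}$ and $d_u$ equal $2^{-h_u}$ times a number independent of $h_U$. Either set of inequalities thus confines each $h_u$, $u\in U$, to at most $\Delta$ values determined by the exponents outside $U$. A union bound over $U$ shows that there are $2r$ or more emerging indices with probability at most $2(k\Delta/H)^r\le2N^{-3}$.

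*Unsettled indices.* First fix an ordered set $U=(u_1,\dots,u_r)$ in $S$ with independent columns. Decompose
$$a_j=\sum_{l=1}^r\beta_l(j)v_{u_l}+y_j,\qquad v_{u_l}^\top C_U^{-1}y_j=0\ \text{ for all } l.$$
The vectors $\beta_l(j)v_{u_l}$ and $y_j$ do not depend on $h_U$. Since $C^{-1}y_j=C_U^{-1}y_j$, we also have $\langle v_{u_l},y_j\rangle=0$ and $\|y_j\|_C=\|y_j\|_{C_U}$. Define
$$\nu_i(j)=\|y_j\|_C+\sum_{l<i}|\beta_l(j)|,\qquad F_i(j)=\nu_i(j)/|\beta_i(j)|,$$
with $F_i(j)=\infty$ if $\beta_i(j)=0$. Then $2^{h_{u_i}}F_i$ does not depend on $h_{u_i},\dots,h_{u_r}$. Call $U$ *critical* if, for every $i$, some prefix minimum of $F_i$ along the column order lies in $[\delta/4,\,4r/\delta]$.

The record indicators of a random order are independent with means $1,\frac12,\dots,\frac1n$, so $\mathbb E\,2^{\#\text{records}}=n+1$. Hence $F_i$ has more than $R$ distinct prefix minima with probability at most $(n+1)2^{-R}$. Now fix the order and the exponents outside $U$, and expose $h_{u_1},\dots,h_{u_r}$ in turn. When $F_i$ has at most $R$ prefix minima, at most $R\Delta$ values of $h_{u_i}$ put one of them in the interval. By (7), a critical $U$ exists with probability at most
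$$k^r\big(r(n+1)2^{-R}+(R\Delta/H)^r\big)\le2N^{-3}.$$

It remains to construct a critical $U$ from $2r$ unsettled indices. Group them by representative, and discard one member of each group of size at least two. At least $r$ indices remain. Choose $r$ of them and list them in the order of their representatives. Their columns are independent by (6).

Since $F_i(j)$ is unchanged by scaling $a_j$, we may decompose $q_j$ instead. Then $\|y_j\|_C\le1$ and $\|y_j\|_C+\sum_l|\beta_l(j)|\ge1$. By (6),
$$\|\beta(j)\|_2\le\sqrt2,\qquad|\beta_l(j)-\langle v_{u_l},q_j\rangle|\le\delta/2 .$$
A column $j$ before $p_{u_i}$ touches none of $u_i,\dots,u_r$. Thus $|\beta_l(j)|\le2\delta$ for $l\ge i$, which gives $\nu_i(j)\ge1/2$ and $F_i(j)\ge1/(4\delta)$.

For $j=p_{u_i}$ we have $\delta/2\le|\beta_i(j)|\le2$ and $\nu_i(j)\le2r$. We claim that also $\nu_i(j)\ge\delta/2$.

Case 1: $j$ represents another member of $U$. Then $j$ touches a discarded visible index $w$. By (6), $|\sum_l\beta_l(j)\langle v_w,v_{u_l}\rangle|\le\delta/2$. So $\|y_j\|_C\ge|\langle v_w,y_j\rangle|\ge\delta/2$.

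Case 2: $j$ represents no other member of $U$. Then $|\beta_l(j)|\le2\delta$ for $l>i$, so
$$X:=\|q_j-\beta_i(j)v_{u_i}\|_C\le\nu_i(j)+2r\delta.$$
Because $u_i$ is unsettled, $X>\eta|\beta_i(j)|\ge\eta(1-X)$. Hence $X\ge\eta/2$, and $\nu_i(j)\ge\eta/4\ge\delta/2$.

Therefore the prefix minimum of $F_i$ at $p_{u_i}$ lies in $[\delta/4,4r/\delta]$, and $U$ is critical.

Each iteration fails with probability at most $4N^{-3}$, and there are at most $N+1$ iterations. □

### 3.4 Accuracy of Support Detection

The detection step needs only the crude comparison
$$\Theta^{-2}C^{(s)}\preceq K^{(s)}\preceq\Theta^2C^{(s)}. \tag{8}$$

**Lemma 3.3.** *If (8) holds and there are $a$ active indices, then $I_s^*\subset J$ and $|J\setminus I_s^*|\le2a$.*

*Proof.* At any point of the scan, let
$$D^\circ=\lambda^2\mathrm{Id}+\eta^2C+\sum_{l\in J}q_lq_l^\top .$$
By (8), $\|\hat a_j\|_D$ and $\|q_j\|_{D^\circ}$ differ by a factor of at most $\Theta^2$.

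Suppose the scan reaches $j=p_w$ with $w$ settled. Put $f=C^{-1}v_w$. No earlier column touches $w$, so (5) gives $f^\top D^\circ f\le\eta^2+(n+1)\delta^2\le2\eta^2$. Also $(f^\top q_j)^2\ge1-\delta^2-\eta^2\ge1/2$. Thus $\|q_j\|_{D^\circ}\ge1/(2\eta)>\Theta^{14}$, and $j$ is detected.

Now suppose it reaches $j\notin I_s^*$. Let $V_a$ have the active $v_u$ as columns. Split the expansion (4) as
$$q_j=V_a\alpha_j+q_j',\qquad\|\alpha_j\|_2\le1.$$
We bound the $D^\circ$-norm of each term of $q_j'$.

- The term $\lambda g$ and each dormant term have norm at most $1$.
- If $w$ is settled and $p_w$ comes after $j$, then $|\langle v_w,q_j\rangle|<\delta\le\eta$. This term has norm at most $1$.
- If $w$ is settled and $p_w$ comes before $j$, then $p_w\in J$. Since $v_w$ is within $C$-distance $\eta$ of $\zeta q_{p_w}$ for some $|\zeta|\le1$, this term has norm at most $2$.

So $\|q_j'\|_{D^\circ}\le2k+1$, and this stays true as $D^\circ$ grows.

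Let $M=\eta^2\mathrm{Id}_a+\sum_l\alpha_l\alpha_l^\top$, summed over the earlier detections $l\notin I_s^*$, and put $X=\|\alpha_j\|_M$ (zero if $a=0$). By (2), $\alpha_j=\sum_l\gamma_l\alpha_l+\eta z$ with $\|(\gamma,z)\|_2=X$. Hence
$$q_j=q_j'+\sum_l\gamma_l(q_l-q_l')+\eta V_az,$$
and $\|q_j\|_{D^\circ}\le\Theta\max\{1,X\}$.

Detection requires $\|q_j\|_{D^\circ}>\Theta^{10}$, so it forces $X>\Theta^9$. Each detection outside $I^*_s$ therefore multiplies $\det M$ by $1+X^2>\Theta^{18}$. The total growth of $\det M$ is at most $(1+n\eta^{-2})^a\le\Theta^{33a}$, which allows at most $2a$ such detections. □

### 3.5 Iterative Behavior of Exchange–ISD

Two more facts are needed to propagate (8). Some set near the ideal set has a small $K_I$, and no set near it has a $K_I$ that is too small.

**Lemma 3.4.** *Suppose $\|e\|_2\le\lambda$ and there are $a$ active indices. There are sets $I_s^*\subset I^\circ\subset I^+$ with independent columns, $|I^+|\le k$ and $|I^+\setminus I_s^*|\le a$, such that*
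$$K_{I^\circ}\preceq51k^3C,\qquad\rho_{I^+}\le\|e\|_2+3k\eta\lambda .$$

*Proof.* Let $y_u=0$ for dormant $u$ and $y_u=v_u$ for active $u$. For settled $u$, let $y_u$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection of $v_u$ on the line through $a_{p_u}$. In all cases $\|y_u\|_C\le1$ and $\|v_u-y_u\|_C\le\eta$.

Let $V$ and $Y$ have columns $v_u$ and $y_u$. Applying (4) to each $v_u-y_u$ gives $V=Y+VE+\lambda E'$ with $\|E\|,\|E'\|\le\sqrt k\,\eta$. Put $t'=(\mathrm{Id}-E)^{-1}t$. Then $\|t'-t\|_2\le4k\eta$, so $\|t'\|_\infty\le3$, and
$$b=Yt'+e',\qquad\|e'\|_2\le\|e\|_2+3k\eta\lambda\le2\lambda. \tag{9}$$

Apply Lemma 3.1 to $(y_u)$. Every settled $w$ belongs to $\mathcal B$. Otherwise $y_w=\sum_{l\ne w}\gamma_ly_l+z$ with $|\gamma_l|\le1$ and $\|z\|_2\le\lambda$. Pairing with $v_w$ and using (5) would give $1/2\le k(\delta+\eta)+\delta$, which is false.

Let $I^\circ$ consist of $p_w$ for the settled $w$, together with the active members of $\mathcal B$. By (9) and Lemma 3.1, the least-squares coefficients of $b$ on $(y_l)_{l\in\mathcal B}$ have magnitude at most $3k+2\le5k$, and $\rho_{I^\circ}\le5k\lambda$. Since $y_ly_l^\top\preceq C$, we obtain $K_{I^\circ}\preceq(1+25k^2+25k^3)C$.

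Finally, extend $I^\circ$ by active indices to a set $I^+$ whose columns form a basis of the range of $Y$. The bound on $\rho_{I^+}$ follows from (9). □

**Lemma 3.5.** *With probability at least $1-1/(2N)$, for every $s$ and every $I$ with independent columns and $|I\triangle I_s^*|\le20r$,*
$$C^{(s)}\preceq N^3\Theta K_I .$$

*Proof.* Condition on the exponents and the order. This fixes the sets $I_s^*$ and leaves the $t_u$ independent. For a fixed linear map $L$ with $Lv_u\neq0$, the values of $t_u$ with $\|Lb\|_2\le\tau\|Lv_u\|_2$ lie in an interval of length $2\tau$. Hence, unless all $Lv_u$ vanish,
$$\mathbb P\big(\|Lb\|_2\le\tau\max_u\|Lv_u\|_2\big)\le4\tau. \tag{10}$$

Apply (10) with $\tau=\Theta^{-1/2}$ to the least-squares residual map and the coefficient functionals of every $I$ in the statement. There are at most $(N+1)(n+1)^{20r+1}\le N^{44r}$ such maps, so the total failure probability is at most $4N^{-6r}$.

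Outside this event, each $v_u$ can be written as
$$v_u=\sum_{j\in I}\gamma_ja_j+z,\qquad|\gamma_j|\le\Theta^{1/2}|x_j^I|,\qquad\|z\|_2\le\Theta^{1/2}\rho_I.$$
By (2), $v_uv_u^\top\preceq(n+1)\Theta K_I$. Sum over $u$ and add $\lambda^2\mathrm{Id}\preceq K_I$. □

*Proof of Theorem 3.1.* Assume the events of Lemmas 3.2 and 3.5. Every iteration has $\lambda\ge\epsilon\ge\|e\|_2$.

We prove (8) by induction. It holds for $s=0$ because $K^{(0)}\preceq C^{(0)}\preceq(k+1)K^{(0)}$. Suppose it holds for $s$. By Lemma 3.3, $J$ consists of $I_s^*$ and at most $8r$ other indices. So $I^\circ$ and $I^+$ are candidates, and every candidate satisfies $|I\triangle I_s^*|\le20r$.

There are at most $N^{24r}$ candidates. Lemmas 3.4 and 3.5 therefore give
$$(51k^3)^{-1}(C^{(s)})^{-1}\preceq\sum_IK_I^{-1}\preceq N^{24r+3}\Theta\,(C^{(s)})^{-1}.$$
Since $C^{(s)}/4\preceq C^{(s+1)}\preceq C^{(s)}$, (8) holds for $s+1$.

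In the last iteration $\lambda<2\epsilon$. The candidate $I^+$ then has $|I^+|\le k$ and $\rho_{I^+}\le\|e\|_2+6k\eta\epsilon\le\|e\|_2+\epsilon/N$. □

## 4 Exact Recovery, Stability and the Need for Decay

### 4.1 Exact Recovery from $k+1$ Measurements

**Corollary 4.1.** *In Theorem 3.1, let $k<n$ and suppose every $k+1$ columns of $A$ have least singular value at least $\omega>0$. Suppose also that $|c_u|2^{-h_u}\ge\mu>0$ almost surely. Take $\epsilon=\omega\mu(n+1)^{-k-1}/8$. Then with probability at least $1-2/n$, the returned set $I$ contains $S$. In particular, $\hat x=\bar x$ if $e=0$.*

*Proof.* If $|I|\le k$ and $u\in S\setminus I$, then $v_u$ is at distance at least $\omega\mu$ from the range of $A_I$. By (10), $\mathbb P(\rho_I\le2\epsilon)\le(n+1)^{-k-1}$. There are at most $(n+1)^k$ such sets, while the returned set has $\rho_I\le2\epsilon$. □

The number $\omega$ enters $N$ only through $\log(1/\omega)$. With $r=\lceil\log N\rceil$, it enters the decay requirement only through $\log\log(1/\omega)$. The count $k+1$ is optimal, because with $m=k$ any $k$ independent columns fit $b$.

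### 4.2 Stability under Gaussian Noise

**Corollary 4.2.** *In Theorem 3.1, let instead $e\sim\mathcal N(0,\sigma^2\mathrm{Id})$ be independent of $\bar x$, and take $\epsilon=2\sigma\sqrt N\le B$. With probability at least $1-3/n$, the $k$-sparse output satisfies*
$$\|A(\hat x-\bar x)\|_2^2\le C_1\sigma^2k\log(en/k),$$
*where $C_1$ is an absolute constant.*

*Proof.* We have $\|e\|_2\le\epsilon$ except with probability $\exp(-N/2)$. Conditioning on $e$, Theorem 3.1 gives $\|A\hat x-b\|_2^2\le\|e\|_2^2+12\sigma^2$. Let $P_T$ project onto the range of $A_T$. Expanding the square yields
$$\|A(\hat x-\bar x)\|_2^2\le4\max_{|T|\le2k}\|P_Te\|_2^2+24\sigma^2 .$$
A chi-square tail bound and a union bound over $T$ complete the proof. □

This is the bound satisfied by the exact solution of (1). For worst-case signals, no polynomial-time estimator with $k$-sparse output attains it on all matrices unless $\mathrm{NP}\subset\mathrm{P/poly}$ [18].

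### 4.3 The Need for Decay

The next result indicates that the exponent of $k$ in (3) cannot be lowered. Its conclusion is believed to be false: known efficient methods need on the order of $s\log(n'/s)$ Gaussian measurements for such signals. See [1] for evidence in a related model.

**Theorem 4.1.** *Let $0<\alpha<1$. Suppose an algorithm achieves the noiseless guarantee of Corollary 4.1 in $\mathrm{poly}(N)$ operations whenever $H\ge k^{1-\alpha}$. Then, for all large $s$, an $s$-sparse $w\in\mathbb R^{n'}$ with independent nonzeros uniform on $[1,2]$ can be recovered from $s+1$ Gaussian measurements, with probability at least $1/2$, in $\mathrm{poly}(n')$ operations.*

*Proof.* We are given a standard Gaussian $G\in\mathbb R^{(s+1)\times n'}$ and $y=Gw$. Put $H=\lceil s^{1/\alpha}\rceil$, $k=sH$, $d=k-s$ and $n=n'+d$. Then $H\ge k^{1-\alpha}$.

Draw standard Gaussian matrices $Z\in\mathbb R^{(k+1)\times d}$ and $G'\in\mathbb R^{d\times n'}$. Let $Q'$ and $Q$ be orthonormal bases of the range of $Z$ and of its orthogonal complement. Then $A=[\,QG+Q'G',\ Z\,]$ is standard Gaussian.

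Let $M$ be a power of two. Draw $x'\in\mathbb R^d$ with independent entries $tM^i$, where $t$ is uniform on $[1,2]$ and $i$ is uniform on $\{1,\dots,H-1\}$. We can compute
$$b=Qy+Zx'=A\,(w,\ x'-\xi),\qquad\xi=Z^+Q'G'w .$$
The shift $\xi$ is independent of $x'$, and it changes the law of $x'$ by at most $\|\xi\|_1/M$ in total variation.

A standard Gaussian $l\times l$ matrix has least singular value below $\tau$ with probability at most $2.35\,\tau\sqrt l$ [13]. Hence $\|\xi\|_1\le n^{O(1)}$ with probability $0.99$, and some $M=n^{O(1)}$ makes the overall change at most $0.1$. By the same bound and a union bound, with probability $0.99$ the values $\omega=n^{-O(k)}$, $\mu=1$ and $B=n^{O(1)}M^H$ are valid. Thus $N=\mathrm{poly}(n')$.

Permute the columns at random and run the algorithm. Up to total variation $0.1$, its input is a Gaussian matrix and an independent signal on a uniformly random support of size $k$. The nonzeros are $tM^i$ with $i$ uniform on $\{0,\dots,H-1\}$, conditioned on exactly $s$ of them having $i=0$.

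Without this conditioning the signal is $H$-spread given its support. The conditioning event has probability $\Omega(s^{-1/2})$, because $s$ is both the mean and the mode of the binomial count. The algorithm therefore fails with probability at most $0.11+O(\sqrt s/n)<1/2$. When it succeeds, its output contains $w$. □

## 5 Concluding Remarks

For signals spread over slightly more than $k$ scales, a non-nested support detection method matches the standard guarantees of $\ell_0$ minimization on every matrix. When $N$ is polynomial in $k$, Theorems 3.1 and 4.1 place the threshold for polynomial time at $H=k^{1+o(1)}$. The lower bound is conditional on the hardness of Gaussian compressive sensing with $s+1$ measurements.

The result has limits. The required decay is much faster than that of the Gaussian and power-law signals tested in [15]. Exchange–ISD is also a different detector from the thresholding rule used there, and its constants were chosen for the proof rather than for computation. It remains open whether $H=k\,\mathrm{polylog}\,N$ allows polynomial time, and how much less decay suffices when the output may have $Ck$ nonzeros.
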